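# Too Many Minipatches: A Sharp Budget for Built-in LOCO Inference under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive minipatch ensembles use a single data set to learn feature sampling probabilities, train a predictor, and form confidence intervals for leave-one-covariate-out (LOCO) importance. The existing coverage guarantee for this procedure, LOCO-AdaMP, requires a sample size $N$ exponential in the number $T$ of iterations, and a very large number $K$ of minipatches in each. We ask whether a large $K$ is actually safe, and find that *Monte Carlo error protects the inference*. The unmodified intervals have asymptotically exact coverage when $N\gg vKT$, up to factors polynomial in the dimension and $\log N$. Here $v$ ranges from a constant for stable base learners to the minipatch sample size for arbitrary bounded ones. The required sample size is therefore *linear in $T$*. This budget is sharp up to logarithmic factors when the dimension is polylogarithmic and $\operatorname{polylog}(N)\le T\le K$. In an explicit linear model, raising $K$ across $N/(vT)$, with everything else unchanged, takes the limiting coverage from $1-\alpha$ to zero.

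## 1 Introduction

Feature importance scores help to interpret a black-box model only if their uncertainty can be quantified. LOCO importance measures how much the prediction error grows when a feature is withheld, and was originally estimated by data splitting (Lei et al., 2018). Gan et al. (2022) avoid splitting by using ensembles trained on *minipatches*, which are small random subsets of observations and features. Liu and Zheng (2026) iterate this construction, sampling features according to the previous iteration's LOCO scores. Cheng and Zheng (2026) prove that the resulting ensemble retains valid built-in confidence intervals, and call the procedure LOCO-AdaMP.

**Are more minipatches always safer?** These works treat the randomness of minipatch sampling as an error to be suppressed. When tuning for feature selection, Liu and Zheng regard a larger $K$ as always helpful. With $M$ features, and about $m$ in each minipatch, Cheng and Zheng require at least

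$$N\gg m^{8(T-1)}\qquad\text{and}\qquad K\gg m^{8T-9}NM.$$

However, an iteration uses its sampling probabilities only to draw $K$ feature sets, and then discards them. A chance pattern in the data is passed on only to the extent that these draws can detect it. This suggests that validity may call for an *upper* bound on $K$.

### 1.1 Main Contributions

- In Theorem 1, we prove coverage under a budget on $KT$. For stable learners in polylogarithmic dimension, this permits $N/\operatorname{polylog}(N)$ iterations, compared with $O(\log N)$ under the earlier guarantee. The algorithm, the interval and the target are unchanged. The budget does not restrict the size of the final ensemble.
- In Theorem 2, we show that coverage can tend to zero once the budget is exceeded by logarithmic factors. This holds at every level of base learner stability. The same example has exact coverage when fewer minipatches are drawn.

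Section 2 reviews the procedure, Section 3 states the results, and the Appendix contains the proofs.

### 1.2 Related Work

The closest work is Cheng and Zheng (2026). They bound the effect of deleting observations on the sampling probabilities, and then apply the central limit theorem for cross-validation of Bayle et al. (2020). Our treatment of the final iteration is related to that theorem and to the stability of bagging (Soloff et al., 2024). Our treatment of the earlier iterations is different.

The principle that limited information leakage preserves validity comes from adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016). Zrnic and Jordan (2023) and Banerjee (2026) apply it to confidence sets. An algorithm's own randomness is known to limit leakage in posterior sampling (Wang et al., 2015) and in subsampled queries (Blanc, 2023). Blanc's queries see only a few observations, whereas every LOCO score uses all $N$. One step of our proof is a form of privacy amplification by subsampling (Balle et al., 2018).

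Our counterexample borrows the competition between weak selection and random drift from the Wright–Fisher model (Ewens, 2004).

## 2 Background: LOCO-AdaMP

Let $\mathbf Z=(Z_1,\dots,Z_N)$ consist of i.i.d. rows $Z_i=(X_i,Y_i)\in\mathbb R^M\times\mathbb R$ with law $P$. A base learner, deterministic and symmetric in its rows, gives a predictor $\mu_{I,F}$ from $n$ rows $I$ and a nonempty feature set $F$.

Let $\mathcal Q=\{q\in(0,\delta]^M:\sum_lq_l=m\}$. For $q\in\mathcal Q$, let $Q_q$ be the law of a set containing each $l$ independently with probability $q_l$, conditioned to be nonempty. Let $Q_{q,\setminus j}$ be this law conditioned on $j\notin F$. Starting from $q^{(1)}=(m/M)\mathbf 1$, iteration $t$ has three steps.

1. **Training.** Draw $K_t$ independent minipatches, with $I_k$ uniform and, independently, $F_k\sim Q_{q^{(t)}}$. Fit the base learner to each.
2. **Feature importance.** Let $\mu_{-i}$ average the predictors with $i\notin I_k$, and let $\mu_{-i}^{-j}$ average those that also have $j\notin F_k$. Empty averages are zero. Let $\bar\Delta_j^{(t)}$ be the mean over $i$ of the scores $(Y_i-\mu^{-j}_{-i}(X_i))^2-(Y_i-\mu_{-i}(X_i))^2$.
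3. **Update.** If $t<T$, set $q^{(t+1)}=\Phi(\bar\Delta^{(t)})$, where
$$\Phi(\Delta)_l=\min\{\delta,\lambda w_l\},\qquad w_l=\Delta_l-\min_k\Delta_k+c_0/M,$$
and $\lambda$ makes the coordinates sum to $m$. This is an equivalent form of Algorithm 3 of Cheng and Zheng.

The target is the LOCO importance of the final ensemble $\mu^{(T)}$:
$$\Delta_j^{(T)}=\int\big[(y-\mu^{(T)}_{\setminus j}(x))^2-(y-\mu^{(T)}(x))^2\big]\,dP(x,y).$$
The reduced model $\mu^{(T)}_{\setminus j}$ averages either the final predictors that exclude $j$, or $K_T$ fresh ones drawn using $Q_{q^{(T)},\setminus j}$. Our results hold for both choices. The interval is $\hat{\mathbb C}_j=\bar\Delta_j^{(T)}\pm z_{\alpha/2}\hat\sigma_j/\sqrt N$, where $\hat\sigma_j$ is the sample standard deviation of the final scores.

We take $T\ge2$ and, as in the experiments of Cheng and Zheng, $K_1=\dots=K_{T-1}=K$.

## 3 Coverage Guarantees and Their Limits

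### 3.1 Theoretical Statement

Write $L=\log N$. The law $P$, the learner and all sizes may depend on $N$. Fix a feature $j$, let $\bar\mu_F(x)=\mathbb E\mu_{I,F}(x)$, and define
$$h_q(x,y)=\big(y-\mathbb E_{F\sim Q_{q,\setminus j}}\bar\mu_F(x)\big)^2-\big(y-\mathbb E_{F\sim Q_q}\bar\mu_F(x)\big)^2,\qquad \sigma_j^2(q)=\operatorname{Var}_P(h_q).$$

**Assumption 1 (Boundedness and hyperparameters).** The response and all base predictions are bounded by a constant. The parameters $c_0>0$ and $\delta\in(0,1)$ are fixed, $1\le m<\delta M$, and $\delta/(1-e^{-m})\le c_1$ for a constant $c_1<1$.

**Assumption 2 (Base model stability).** Fix any feature set, test point and $n-1$ training rows. When the remaining row is drawn from $P$ and then replaced by an independent copy, the change in the prediction has $\psi_2$-norm at most $\operatorname{stb}(n)$.

This is the sub-Gaussian stability condition of Cheng and Zheng, imposed on all feature sets. Assumption 1 implies it with $\operatorname{stb}(n)=O(1)$. We set
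$$v=1+\min\{n,\;n^2\operatorname{stb}^2(n)\}.$$
Thus $v=O(1)$ when $\operatorname{stb}(n)\asymp1/n$, and $v\le n+1$ for every bounded learner.

**Assumption 3 (Variance and ensemble sizes).** For some sequence $\sigma\in(0,1]$, we have $\mathbb P(\sigma_j(q^{(T)})\ge\sigma)\to1$ and
$$K\sigma^2\gg mL,\qquad K_T\sigma^2\gg N,\qquad N\sigma^2\gg nm^2L^2.$$

Only the last iteration needs many minipatches. Unlike Cheng and Zheng, we assume nothing about how often the least important feature was sampled.

**Theorem 1 (Coverage under a minipatch budget).** *Suppose that Assumptions 1–3 hold and*
$$N\sigma^2\gg vKT\cdot m^2M^2L^3.\tag{1}$$
*Then $\sqrt N(\bar\Delta_j^{(T)}-\Delta_j^{(T)})/\hat\sigma_j\xrightarrow{d}\mathcal N(0,1)$. In particular, $\mathbb P(\Delta_j^{(T)}\in\hat{\mathbb C}_j)\to1-\alpha$.*

The gain is already visible with few iterations. The feature selection theory of Liu and Zheng uses $T\asymp\log(M/m)$. With $m\asymp\log M$, the earlier coverage theorem then requires $N\ge M^{c\log\log M}$, whereas (1) is polynomial in $M$ whenever $K$, $v$ and $1/\sigma$ are. For bounded $T$, the earlier theorem has the advantage of allowing $M>N$.

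**Theorem 2 (Too many minipatches destroy coverage).** *Fix $c_0>0$ and $\delta\in(0,1)$. Consider any sequences with*
$$1\le v_0\le n\le N/L^{20},\qquad L^{20}\le T\le N.$$
*There are linear models with $m\asymp M\asymp L^2$, base learners with linear predictions, and a feature $j$, none depending on $K$, with the following properties. Assumptions 1–2 hold with $v\le v_0$. Whenever $K\ge L^{20}$ and $K_T\gg N$, Assumption 3 holds with a constant $\sigma$, and*
$$\lim_{N\to\infty}\mathbb P(\Delta_j^{(T)}\in\hat{\mathbb C}_j)=\begin{cases}1-\alpha,& v_0KT\le N/L^{20},\\[2pt] 0,& v_0K\min\{K,T\}\ge NL^{20}.\end{cases}$$

For $T\le\sqrt{N/v_0}$, the critical number of minipatches per iteration is therefore $N/(v_0T)$, up to logarithmic factors. In terms of the total count, the threshold is $KT\approx N$ for stable learners and $nKT\approx N$ for arbitrary bounded learners. The failure persists for arbitrarily large $K$. It does not contradict the theorem of Cheng and Zheng, which excludes these values of $T$.

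### 3.2 Proof Sketch

**Main idea: comparing the laws of the sampled feature sets.** Perturbations of $q^{(t)}$ can multiply across iterations, but squared Hellinger distances add. Ignoring dimension factors, sampling error shifts the scores by about $\sqrt{v/N}$. This changes the law of the next $K$ feature sets by about $vK/N$ in squared Hellinger distance. If $vKT\ll N$, the whole run is close to one whose choices ignore nearly all the data.

**Why fixing the sampled rows is not sufficient.** Given the training indices, the scores can reveal much about those particular rows. For unstable learners, the budget makes these rows few enough to set aside. For stable learners, each row may be used for training many times. We then average over the indices, which turns the transition law into a U-statistic.

**Accumulating a chance advantage.** For two features whose normalized inner product is $1/2$, an additive learner has LOCO scores that are linear in their sampling probabilities when the sum of those probabilities is fixed. The pair then evolves like two alleles in a population of size $K$, with sampling error acting as selection. Beyond the budget, selection overcomes drift, and the contributions of many pairs add up to a diverging standardized bias.

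## 4 Discussion

The number of minipatches has two roles. In the last iteration it controls Monte Carlo accuracy and should be large. In earlier iterations it also controls how precisely the algorithm can follow accidents of the sample.

These results are asymptotic, and Theorem 2 is a worst-case statement that does not predict undercoverage on any particular data set. We have not shown that the factor $m^2M^2$ in (1) is necessary. For $T>\sqrt{N/v}$, the range $N/(vT)\lesssim K\lesssim\sqrt{N/v}$ is unresolved. As in the earlier coverage theorem, features whose score variance vanishes too quickly are excluded.

## Appendix A. Proofs of Main Theoretical Results

### A.1 Definitions and Notations

Constants $c,C$ depend only on those in Assumption 1, and $N$ is large. In both theorems we may assume $M,T\le N$ and $n\le N/8$. Let $P_N$ be the empirical law, $\mathbb G=\sqrt N(P_N-P)$, and $\hat s(h)$ the sample standard deviation of the $h(Z_i)$. Put
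$$g_{FF'}(x,y)=(y-\bar\mu_F(x))(y-\bar\mu_{F'}(x)).$$
Then $h_q$ is the average of $g_{FF'}$ under $Q_{q,\setminus j}^{\otimes2}$ minus its average under $Q_q^{\otimes2}$.

The Hellinger distance, defined by $\mathrm{Hel}^2(R,R')=\int(\sqrt{dR}-\sqrt{dR'})^2$, is a metric that dominates total variation. Its square is jointly convex and at most $\chi^2(R\|R')$. We use the following known facts.

- **(F1)** For two laws of a finite sequence, with successive conditional laws $R_t$ and $R_t'$ given the past, $\mathrm{Hel}^2(R,R')\le C\sum_t\mathbb E_R\mathrm{Hel}^2(R_t,R'_t)$ for a universal $C$ (Jayram, 2009; Foster et al., 2024, Lemma D.2).
- **(F2)** Conditioning a symmetric function of $n$ i.i.d. rows on $r$ of them multiplies its variance by at most $r/n$. Averaging a function of $w$ out of $N$ rows over all row permutations multiplies its variance by at most $w/N$. If that function is bounded by a constant, the centered average has $L_p$-norm at most $C\sqrt{pw/N}$ (Hoeffding, 1948, 1963).
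- **(F3)** For $p\ge2$, the mean of $N$ centered i.i.d. variables has $L_p$-norm at most $C\sqrt{p/N}$ times that of one variable (Marcinkiewicz–Zygmund).

We also record the Monte Carlo error of an iteration. Given $\mathbf Z$ and the past, each ensemble prediction averages a $\mathrm{Binomial}(K_t,p)$ number of bounded i.i.d. terms, with $p\ge c$. This number is below $cK_t/2$ with probability at most $e^{-c'K_t}$. Conditioning on it and applying Hoeffding's inequality gives:

- **(MC)** The difference between the prediction and its $K_t=\infty$ value has conditional $\psi_2$-norm $O(K_t^{-1/2})$ and conditional mean $O(e^{-cK_t})$.

### A.2 Proof of Theorem 1

The following three lemmas are proved in Section A.4.

**Lemma 1 (Decoupling).** *Under the conditions of Theorem 1, the law of $(\mathbf Z,q^{(T)})$ is within total variation $o(1)$ of the law of a pair $(\mathbf Z,q)$, where $\mathbf Z\sim P^{\otimes N}$, with the following property. There are a $\sigma$-field $\mathcal G$ and $\mathcal G$-measurable $S\subset[N]$ and $\tilde q\in\mathcal Q$ such that:*

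1. *Given $\mathcal G$, the rows outside $S$ are i.i.d. with law $P$.*
2. *$S$ is independent of $\mathbf Z$, and $|S|$ has a deterministic bound of order $o(N\sigma^2/(mL))$.*
3. *With probability tending to one, $\chi^2(Q_q\|Q_{\tilde q})+\chi^2(Q_{q,\setminus j}\|Q_{\tilde q,\setminus j})\le C/K$.*

**Lemma 2 (Linearization).** *Under Assumption 1, however $q^{(T)}\in\mathcal Q$ depends on $\mathbf Z$, both*
$$\sqrt N(\bar\Delta_j^{(T)}-\Delta_j^{(T)})-\mathbb Gh_{q^{(T)}}\qquad\text{and}\qquad\hat\sigma_j-\hat s(h_{q^{(T)}})$$
*are $O_p\big(mL\sqrt{n/N}+\sqrt{N/K_T}\big)$.*

**Lemma 3 (Uniformity over sampling laws).** *Let $Q$ range over all $Q_q$ and $Q_{q,\setminus j}$, and let $W_{FF'}$ be random variables indexed by pairs of nonempty feature sets. If $\|W_{FF'}\|_p\le bp$ for all $p\ge2$, then $\sup_Q\mathbb E_{Q\otimes Q}|W_{FF'}|=O_p(bmL)$. If $\|W_{FF'}\|_p\le b\sqrt p$ for all $p\ge2$, then $\sup_Q\mathbb E_{Q\otimes Q}W_{FF'}^2=O_p(b^2mL)$.*

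By Assumption 3, the remainders in Lemma 2 are $o_p(\sigma)$. It therefore suffices to show, for $q=q^{(T)}$, that
$$\mathbb Gh_q/\sigma_j(q)\xrightarrow{d}\mathcal N(0,1),\qquad\hat s(h_q)/\sigma_j(q)\xrightarrow{p}1.\tag{2}$$
These statements involve only $(\mathbf Z,q)$, so we may work with the pair in Lemma 1.

Apply Cauchy–Schwarz with property 3, and Lemma 3 with $W_{FF'}=\mathbb Gg_{FF'}$. This gives
$$\|h_q-h_{\tilde q}\|_\infty=O_p(K^{-1/2}),\qquad\mathbb G(h_q-h_{\tilde q})=O_p\big(\sqrt{mL/K}\big).$$
Both are $o_p(\sigma)$. We may thus replace $q$ by $\tilde q$ in (2), and $\sigma_j(\tilde q)\ge\sigma/2$ with probability tending to one.

Next apply Lemma 3 to $N^{-1/2}\sum_{i\in S}(g_{FF'}(Z_i)-Pg_{FF'})$. By property 2, the rows in $S$ contribute $o_p(\sigma)$ to $\mathbb Gh_{\tilde q}$. Given $\mathcal G$, the remaining $N-o(N)$ terms are bounded and i.i.d., with Berry–Esseen error $O(1/(\sigma\sqrt N))=o(1)$. Finally,
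$$\hat s^2(h_{\tilde q})-\sigma_j^2(\tilde q)=O_p\big(|S|/N+\sigma_j(\tilde q)/\sqrt N\big)=o_p(\sigma_j^2(\tilde q)).$$
This proves (2). ∎

### A.3 Proof of Theorem 2

Notation introduced here is local to this section, and $\|\cdot\|$ is the maximum norm.

**Parameters.** Put
$$d=\lceil L^2\rceil,\quad D=3d+1,\quad\gamma=\frac{\sqrt{v_0-1}}{L},\quad\bar\gamma=\frac\gamma D,\quad\beta=\sqrt{D/N},\quad\theta=(1+\bar\gamma)\beta.$$
Then $cv_0/(NL^4)\le\theta^2\le CL^{-20}$. Define $\Lambda>0$ by
$$A:=\sum_{t=0}^{T-3}\Lambda^t=d^{-1/4}/\theta.$$
We have $L^9\le A\le N$. If $\Lambda<1$, then $1-\Lambda\le1/A$. If $\Lambda>1$, then $\Lambda^{T-3}\le N$, so $\Lambda-1\le CL/T$. Hence $\Lambda\to1$. Since $\Lambda^{T-2}=1+(\Lambda-1)A$, we also have
$$\max_{0\le t\le T-2}\Lambda^t\le1+CAL/T.\tag{3}$$

**The model.** Let $G$ be uniform on $D$ cells, labeled $0$ and $k+,k-,k\circ$ for $k\in[d]$. Let $X_*$ be an independent uniform sign, and set $a=(8-4/\Lambda)^{1/2}$. The $M=2d+2$ features are $X_*$ and
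$$X_0=a\mathbf 1\{G=0\},\qquad X_{k\pm}=\mathbf 1\{G\in\{k\pm,k\circ\}\}.$$
The response is
$$Y=3X_*+\tfrac34X_0+\tfrac43\sum_k(X_{k+}+X_{k-}),$$
so $\operatorname{sign}(Y)=X_*$. We take $j=*$ and $m=2\delta M/3$.

The learner is $\mu_{I,F}(x)=\frac3{2\delta}\sum_{l\in F}b_{l,I}x_l$. Here $b_{*,I}=b_{0,I}=1$, and for the paired features
$$b_{l,I}=1+\operatorname{clip}_{[-1,1]}\Big(\frac\gamma n\sum_{i\in I}\operatorname{sign}(Y_i)X_{il}\Big).$$
The learner uses feature labels, which can if necessary be encoded by shifting the columns.

At most three features are nonzero at any point, so Assumption 1 holds. Also $\operatorname{stb}(n)\le C\gamma/n$, so $v\le v_0$.

Multiplying the response and the predictions by a common factor is equivalent to changing $c_0$. Using a factor bounded above and below, we may assume $Dc_0/M=2/\Lambda$. We multiply all scores by $D$ and write $p=3q/(2\delta)$. In these units the buffer is $2/\Lambda$, the cap is $3/2$, $\sum_lp_l=M$, and $p^{(1)}=\mathbf 1$.

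**Step 1: The empirical scores.** For each cell $g$, let
$$\pi_g=D\,P_N\mathbf 1\{G=g\}-1,\qquad\eta_g=D\,P_N(X_*\mathbf 1\{G=g\}).$$
With probability tending to one, the data have two properties:

- All $|\pi_g|$ and $|\eta_g|$ are at most $\beta\log d$, by Bernstein's inequality.
- Clipping occurs for at most a fraction $1/N$ of the sets $I$. Indeed, Hoeffding's inequality bounds the expected fraction by $2Me^{-L^2/2}$.

Fix such data. Conditioning on $F\ne\emptyset$ changes inclusion probabilities by $O(e^{-cL^2})$. The $K=\infty$ leave-one-out predictors therefore have coefficients $p_*$, $p_0$ and
$$\tilde p_{k\pm}=p_{k\pm}\big(1+\bar\gamma(\eta_{k\pm}+\eta_{k\circ})\big),$$
up to errors $O((1+\gamma)/N)$. Summing the squared losses over cells gives the scores
$$\begin{aligned}\Gamma_{k\pm}(p)&=\tilde p_{k\pm}\Big[(1+\pi_{k\pm})\big(\tfrac83-\tilde p_{k\pm}\big)+(1+\pi_{k\circ})\big(\tfrac{16}3-\tilde p_{k\pm}-2\tilde p_{k\mp}\big)+2(3-p_*)(\eta_{k\pm}+\eta_{k\circ})\Big],\\ \Gamma_0(p)&=ap_0\big[(1+\pi_0)\,a\big(\tfrac32-p_0\big)+2(3-p_*)\eta_0\big],\\ \Gamma_*(p)&=D\big[p_*(6-p_*)+o(1)\big].\end{aligned}\tag{4}$$

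Let $\tau=D\sqrt{L/K}$, which is at most $CL^{-7}$. By (MC) and $D(1+\gamma)/N=o(\theta)$, for $t<T$,
$$\bar\Delta^{(t)}=\Gamma(p^{(t)})+\xi_t+O(\tau^2)+o(\theta).\tag{5}$$
Given the past, each coordinate of $\xi_t$ is centered, with $\psi_2$-norm at most $CD/\sqrt K$. Thus $\max_t\|\xi_t\|\le C\tau$ with probability tending to one.

**Step 2: Coverage below the budget.** If $p_*^{(t)}\ge1$, then (4)–(5) show that the weight of feature $*$ is at least $D$, while all other weights are at most $C$. The normalization forces $\lambda\ge c$, so $p_*^{(t+1)}=3/2$. By induction, $p_*^{(T)}=3/2$.

For such $p$, up to $O(e^{-cL^2})$,
$$h_q=\tfrac{27}4+3X_*r_p(G),\qquad r_p(G)=Y-3X_*-\sum_{l\ne*}p_lX_l.\tag{6}$$
We have $r_p(k\pm)=4/3-p_{k\pm}$, and the $p_{k\pm}$ average at most $1+1/d$. Hence $\sigma_*(q^{(T)})\ge c$, and Assumption 3 holds. Since $m^2M^2L^3\asymp L^{11}$, Theorem 1 gives the first limit.

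From now on assume $v_0K\min\{K,T\}\ge NL^{20}$. Then
$$\theta K\ge cL^8,\qquad\theta^2KT\ge cL^{16},\qquad\tau^2=o(\theta).\tag{7}$$

**Step 3: The population dynamics.** Setting $\pi=\eta=0$ in (4) gives
$$\Gamma^0_{k\pm}(p)=2p_{k\pm}(4-p_{k+}-p_{k-}),\qquad\Gamma^0_0(p)=a^2p_0(\tfrac32-p_0).$$
Let $p^\circ$ have $p_*=3/2$, $p_0=1/2$ and $p_{k\pm}=1$. At both $\mathbf 1$ and $p^\circ$, the paired features have score $4$ and feature $0$ has score $4-2/\Lambda$. Both points are therefore mapped to $p^\circ$, with $\lambda=\Lambda/4$.

Near these scores, feature $0$ attains the minimum and only feature $*$ is capped. The update for $l\ne*$ is then
$$p'_l=\lambda(\Delta_l-\Delta_0+2/\Lambda),\qquad\lambda=\frac{2d+1/2}{\sum_{l'\ne*}(\Delta_{l'}-\Delta_0+2/\Lambda)}.$$
Its first two derivatives are bounded in the maximum norm, uniformly in $d$.

Introduce coordinates
$$u_k=(p_{k+}-p_{k-})/2,\qquad e_k=p_{k+}+p_{k-}-2,\qquad e_0=p_0-1/2.$$
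Then $\Gamma^0_{k+}+\Gamma^0_{k-}=8-2e_k^2$ and $\Gamma^0_0=\frac{a^2}2(1+e_0-2e_0^2)$. Neither depends on $u$. With $\varrho=(2\Lambda-1)d/(4d+1)\to1/4$, substitution gives $\lambda=\frac\Lambda4(1+2\varrho e_0)$ and
$$e_0'=\varrho e_0,\qquad e_k'=-\varrho e_0/d,\qquad u_k'=\Lambda u_k(1+2\varrho e_0-e_k/2),$$
each up to $O(\|e\|^2)$. To remove the first-order dependence of $u'$ on $e$, set
$$\tilde u_k=u_k(1-e_k/2+\ell e_0),\qquad\ell=\frac{\varrho\,(2+1/(2d))}{1-\varrho}.$$
For small $\|e\|$, the population update then satisfies
$$\|e'\|\le\|e\|/2,\qquad\tilde u'_k=\Lambda\tilde u_k+O(\|e\|^2).\tag{8}$$

**Step 4: Accumulation of sampling error.** Let $\zeta_k=\eta_{k+}-\eta_{k-}$ and $\zeta'_k=\pi_{k+}-\pi_{k-}$. At $p^\circ$, a score perturbation $\epsilon$ changes $\tilde u_k'$ by $\frac\Lambda8(\epsilon_{k+}-\epsilon_{k-})$ to first order. By (4), the first-order effect of $\Gamma-\Gamma^0$ is thus
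$$f_k=\tfrac\Lambda8\big[(4\bar\gamma+3)\zeta_k+\tfrac53\zeta_k'\big],\qquad|f_k|\le C\theta\log d.$$

Call time $t\ge2$ *good* if $\|u^{(t)}\|\le d^{-1/5}$ and $\|e^{(t)}\|\le C_1(\theta\log d+\tau)$, for a large constant $C_1$. Time 2 is good, because $\|p^{(2)}-p^\circ\|\le C(\theta\log d+\tau)$.

At a good time, (5) and (8) preserve the bound on $e$. Taylor expansion of the update about $\Gamma^0(p^{(t)})$ gives
$$\tilde u_k^{(t+1)}=\Lambda\tilde u_k^{(t)}+f_k+\omega_{t,k}+o(\theta).\tag{9}$$
Here $\omega_{t,k}$ is a predictable linear functional of $\xi_t$ with bounded $\ell_1$-norm. We set it to zero at times that are not good. The remainder in (9) is uniform: apart from the $o(\theta)$ term in (5), it is at most
$$C\big[d^{-1/5}\theta\log d+(\theta\log d+\tau)^2\big]=o(\theta).$$

Put $B^2=\sum_{t=0}^{T-3}\Lambda^{2t}$. The sub-Gaussian martingale inequality and a union bound give, with probability tending to one,
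$$\max_{t<T,\;k}\Big|\sum_{s=2}^t\Lambda^{t-s}\omega_{s,k}\Big|\le C\tau B.$$
By (3) and (7),
$$\frac{\tau^2B^2}{A^2\theta^2}\le\frac{CL^5}{K\theta^2}\Big(\frac1A+\frac LT\Big)=\frac{CL^5d^{1/4}}{\theta K}+\frac{CL^6}{\theta^2KT}\to0.$$
The initial value contributes at most $C(\theta\log d+\tau)\max_t\Lambda^t$, which is $o(A\theta)$ by (3) and the last display.

Recall that $A\theta=d^{-1/4}$. As long as all earlier times are good, summing (9) yields
$$\tilde u_k^{(t)}=f_k\sum_{s=0}^{t-3}\Lambda^s+o(d^{-1/4}).$$
This is $O(d^{-1/4}\log d)=o(d^{-1/5})$, so all times are good by induction. Since $u_k=\tilde u_k(1+O(\|e\|))$, we conclude that, uniformly in $k$,
$$u_k^{(T)}=Af_k+o(d^{-1/4}).\tag{10}$$

**Step 5: The bias.** We now let the data be random again. By (6),
$$\mathbb Gh_{q^{(T)}}=\mathbb G(3X_*r_{p^\circ})-\frac{3\sqrt N}D\sum_ku_k^{(T)}\zeta_k+O\big(\|e^{(T)}\|\sqrt D\log d\big)+o(1).$$
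The first term is $O_p(1)$, and the error terms vanish.

Given the cells of all rows, the $\zeta_k$ are independent scaled Rademacher sums with variances $\beta^2(2+\pi_{k+}+\pi_{k-})$, and the $\zeta_k'$ are fixed. Chebyshev's inequality gives
$$\sum_k\zeta_k^2=(2+o_p(1))d\beta^2,\qquad\sum_k\zeta_k\zeta'_k=o_p(d\beta^2),\qquad\sum_k|\zeta_k|=O_p(d\beta).$$
Together with (10) and $(4\bar\gamma+3)\beta\ge3\theta$, these imply
$$\sum_ku_k^{(T)}\zeta_k\ge\big(\tfrac34-o_p(1)\big)d^{3/4}\beta.$$
Hence $\mathbb Gh_{q^{(T)}}\le-d^{1/4}$ with probability tending to one. The remainder in Lemma 2 is $o_p(1)$, and $\hat\sigma_j\le C$ by boundedness. The coverage therefore tends to zero. ∎

### A.4 Proofs of Key Lemmas

#### A.4.1 Proof of Lemma 1

Write $\kappa(\Delta)=Q_{\Phi(\Delta)}^{\otimes K}$ for the law of the next list of feature sets. We first bound the effect of a single update.

**Lemma 4 (One update).** *Suppose $\|\Delta-\Delta'\|_\infty\le\epsilon$ and $KmM^2\epsilon^2=O(1)$. With $q=\Phi(\Delta)$ and $q'=\Phi(\Delta')$,*
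$$\chi^2(Q_q\|Q_{q'})+\chi^2(Q_{q,\setminus j}\|Q_{q',\setminus j})\le CmM^2\epsilon^2,\qquad\chi^2(\kappa(\Delta)\|\kappa(\Delta'))\le CKmM^2\epsilon^2.$$

*Proof.* All weights are at least $c_0/M$, so $w_l/w'_l\in[1/r,r]$ with $r=1+2M\epsilon/c_0$. Monotonicity of the normalizing equation gives $\lambda/\lambda'\in[1/r,r]$. Hence $|q_l/q_l'-1|\le CM\epsilon$. The $\chi^2$-divergence between the product Bernoulli laws is therefore
$$\prod_l\Big(1+\frac{(q_l-q_l')^2}{q_l'(1-q_l')}\Big)-1\le CmM^2\epsilon^2.$$
Conditioning two laws $R,R'$ on an event $E$ gives divergence
$$\frac{R'(E)^2}{R(E)^2}\operatorname{Var}_{R'(\cdot\mid E)}\Big(\frac{dR}{dR'}\Big)\le\frac{\chi^2(R\|R')}{R(E)^2}.$$
By Assumption 1, the events on which we condition have probability at least $c$. The last claim follows because $1+\chi^2$ is multiplicative over products. ∎

Let $\mathbf F_t$ and $\mathbf I_t$ be the lists of feature sets and row sets in iteration $t$. The score vector is a function $\bar\Delta(\mathbf F_t,\mathbf I_t,\mathbf Z)$, with no further dependence on $q^{(t)}$. Put $\rho=mM^2L$.

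**Rows used only for evaluation.** Fix lists $(\mathbf F,\mathbf I)$ and a set $S\supseteq\bigcup_kI_k$, and let $\Delta^S=\mathbb E[\bar\Delta\mid\mathbf Z_S]$. Rows outside $S$ enter only as test points. Conditionally on $\mathbf Z_S$, Hoeffding's inequality gives
$$\|\bar\Delta-\Delta^S\|_\infty^2\le CL/N\quad\text{with probability at least }1-N^{-2}.\tag{11}$$
By Lemma 4,
$$\mathbb E\big[\mathrm{Hel}^2(\kappa(\bar\Delta),\kappa(\Delta^S))\mid\mathbf Z_S\big]\le CK\rho/N.\tag{12}$$

**Case (i): $n\operatorname{stb}^2(n)\rho L>1$.** In this case $n\le v\rho L$. Draw $\mathbf I_1,\dots,\mathbf I_{T-1}$ in advance, and let $S$ be the set of all rows that they contain. Then $|S|\le vKT\rho L$, so (1) gives property 2.

Define a reference run by using $\Delta^S$ in place of $\bar\Delta$ to generate $\mathbf F_2,\dots,\mathbf F_{T-1}$. Let $\mathcal G$ be generated by its lists and $\mathbf Z_S$. This run never uses the other rows, so property 1 holds.

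Apply (F1) given $\mathbf Z$ and the row lists, with the expectation taken under the reference run, and then average. Property 1 allows us to use (12) at every step. The two joint laws of data and lists thus have squared Hellinger distance at most $CTK\rho/N=o(1)$.

Finally, take $q=\Phi(\bar\Delta)$ and $\tilde q=\Phi(\Delta^S)$ from iteration $T-1$ of the reference run. Property 3 follows from (11) and Lemma 4.

**Case (ii): $n\operatorname{stb}^2(n)\rho L\le1$.** Now $v=1+n^2\operatorname{stb}^2(n)$, and we take $S=\emptyset$ in the statement of the lemma.

Let $N_i=\#\{k:i\in I_k\}$. Call $(\mathbf F,\mathbf I)$ *regular* if, for all rows $i$ and features $l$,
$$N_i\le C(L+nK/N),\qquad\#\{k:i\notin I_k,\ l\notin F_k\}\ge cK.$$
Suppose that $\mathbf F$ is drawn from any mixture of the laws $Q_q^{\otimes K}$ and that $\mathbf I$ is independent and uniform. Since $K\gg L$, Chernoff bounds show that the pair is regular with probability at least $1-N^{-2}$.

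Fix a regular pair and put $\Delta^0=\mathbb E\bar\Delta$. Given the other rows, resampling row $i$ changes each coordinate of $\bar\Delta$ by a variable with $\psi_2$-norm at most $C(1/N+\operatorname{stb}(n)N_i/K)$. Since $\sum_iN_i=nK$, the squares of these bounds sum to at most $Cs^2$, where
$$s^2=\frac vN+\frac{n\operatorname{stb}^2(n)L}K,\qquad K\rho s^2\le2.$$
By Jensen's inequality, the Doob martingale increments obey the same conditional bounds. Therefore
$$\|\bar\Delta-\Delta^0\|_\infty^2\le Cs^2L\quad\text{with probability at least }1-N^{-2}.\tag{13}$$

Let $U=\bigcup_kI_k$. By (11), the vector $\Delta^U$ satisfies the same bound, with a larger $C$, except with probability $2N^{-2}$. Define $\Delta^\dagger$ to be $\Delta^U$ when it satisfies this bound and $\Delta^0$ otherwise. Put $\bar\kappa_{\mathbf F,\mathbf I}=\mathbb E\kappa(\Delta^\dagger)$. Lemma 4, applied to any two values of $\Delta^\dagger$, and convexity give
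$$\chi^2(\kappa(\Delta^\dagger)\|\bar\kappa_{\mathbf F,\mathbf I})\le CK\rho s^2.$$

The measure $\kappa(\Delta^\dagger)$ depends on at most $\min\{nK,N\}$ rows. Let $\mathrm{Sym}$ denote averaging over all permutations of the rows of $\mathbf Z$. Apply (F2) to the mass of each atom, divide by its mean, and sum over atoms. This yields
$$\mathbb E\chi^2\big(\mathrm{Sym}\,\kappa(\Delta^\dagger)\,\|\,\bar\kappa_{\mathbf F,\mathbf I}\big)\le C\min\{nK/N,1\}K\rho s^2\le CvK\rho L/N.$$
Combining this with (12), convexity and the triangle inequality gives
$$\mathbb E\,\mathrm{Hel}^2\big(\mathrm{Sym}\,\kappa(\bar\Delta),\bar\kappa_{\mathbf F,\mathbf I}\big)\le CvK\rho L/N.\tag{14}$$
For irregular pairs, set $\bar\kappa_{\mathbf F,\mathbf I}=\kappa(0)$.

Each $\mathbf I_t$ is uniform and independent of $(\mathbf Z,\mathbf F_1,\dots,\mathbf F_t)$. Given $\mathbf Z$, the feature lists therefore form a Markov chain with kernel
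$$\mathbb E_{\mathbf I}\,\kappa(\bar\Delta)=\mathbb E_{\mathbf I}\,\mathrm{Sym}\,\kappa(\bar\Delta).$$
Let the reference chain have the same initial law and kernel $\mathbb E_{\mathbf I}\bar\kappa_{\mathbf F,\mathbf I}$, independently of $\mathbf Z$. Apply (F1) given $\mathbf Z$, with the expectation under this chain, and average. By independence, convexity and (14), the two laws of $(\mathbf Z,\mathbf F_1,\dots,\mathbf F_{T-1})$ have squared Hellinger distance at most
$$CT\big(vK\rho L/N+N^{-2}\big)=o(1).$$

Adjoin an independent $\mathbf I_{T-1}$ to the reference chain, and let $\mathcal G=\sigma(\mathbf F_{T-1},\mathbf I_{T-1})$. Take $q=\Phi(\bar\Delta)$ and $\tilde q=\Phi(\Delta^0)$ for these lists. Properties 1 and 2 are immediate. Property 3 follows from (13), Lemma 4 and $\rho s^2\le2/K$. ∎

#### A.4.2 Proof of Lemma 2

By (MC), replacing the final ensembles by their $K_T=\infty$ versions changes $\bar\Delta_j^{(T)}$, $\Delta_j^{(T)}$ and $\hat\sigma_j$ by $O_p(K_T^{-1/2})$. Make this replacement.

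For fixed $F,F'$, put $\psi(x,y)=(y-\mu_{I,F}(x))(y-\mu_{I',F'}(x))$. Under a law $\nu$, let $i$ be uniform and let $I,I'$ be independent uniform $n$-subsets of $[N]\setminus\{i\}$. Then $\bar\Delta_j^{(T)}-\Delta_j^{(T)}$ is the difference of two $Q\otimes Q$ averages of
$$B_{FF'}=\mathbb E_\nu\psi(Z_i)-\mathbb E_{I,I'}P\psi,$$
where the last average is over independent uniform $n$-subsets of $[N]$. By Lemma 3, the first claim follows once we show that
$$\|B_{FF'}-(P_N-P)g_{FF'}\|_p\le Cp\sqrt n/N.\tag{15}$$

Write $g=g_{FF'}$ and $r=|I\cap I'|$. Relative to the uniform law, the $\nu$-marginal of $(I,I')$ has density
$$1+\frac{r-n^2/N}{N(1-n/N)^2}.$$
Under the uniform law, $r$ has mean $n^2/N$ and variance at most $n^2/N$. Hence
$$B_{FF'}-(P_N-P)g=\mathbb E_\nu\big[(\psi-g)(Z_i)-P(\psi-g)\big]+O(nN^{-3/2}).$$

Condition on $r$, and use the blocking device of Hoeffding (1963). Choose $J=\lfloor N/(4n)\rfloor$ pairs $(I,I')$ with overlap $r$ and disjoint unions, giving functions $\psi_1,\dots,\psi_J$. Let $P'$ be the empirical law of the remaining rows, of which there are at least $N/2$. The conditional $\nu$-average equals the average, over row permutations, of
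$$(P'-P)\phi,\qquad\phi=J^{-1}\sum_b\psi_b-g.$$

At a fixed $(x,y)$, the $\psi_b$ are bounded and i.i.d. Their mean differs from $g$ by $\operatorname{Cov}(\mu_{I,F}(x),\mu_{I',F'}(x))$. Conditioning on the shared rows and using (F2) bounds this covariance by $Cr/n$ in absolute value. Thus $\|\phi(x,y)\|_p\le C(\sqrt{pn/N}+r/n)$. Applying (F3) conditionally on $\phi$ gives
$$\|(P'-P)\phi\|_p\le C\sqrt{p/N}\,\big(\sqrt{pn/N}+r/n\big).$$
Since $\mathbb E_\nu r=n^2/(N-1)$, Minkowski's inequality proves (15).

For the second claim, let
$$W_F^2=\frac1N\sum_i\big(\mathbb E_{I\not\ni i}\,\mu_{I,F}(X_i)-\bar\mu_F(X_i)\big)^2.$$
By (F2), $\|W_F\|_p\le C\sqrt{pn/N}$. Lemma 3 and Jensen's inequality then show that the final scores differ from $h_{q^{(T)}}(Z_i)$ by $O_p(\sqrt{mLn/N})$ in root mean square over $i$. Their sample standard deviations differ by at most the same order. ∎

#### A.4.3 Proof of Lemma 3

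Take $p=2(|F|+|F'|)L$ in Markov's inequality. It gives
$$\mathbb P\big(|W_{FF'}|>2eb(|F|+|F'|)L\big)\le N^{-2(|F|+|F'|)}.$$
The sum over nonempty $F,F'$ is $((1+N^{-2})^M-1)^2\to0$. Assumption 1 gives $\mathbb E_Q|F|\le Cm$ for every admissible $Q$, which proves the first claim. The second follows by applying the first to $W_{FF'}^2$. ∎
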